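# The Price of Asymmetry in the On-line Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the *homing* on-line traveling salesman problem, in which the salesman must finish at the origin, the optimal deterministic competitive ratio is $2$ in symmetric spaces and $\frac{3+\sqrt5}{2}$ in asymmetric ones. We ask whether some amount of asymmetry comes for free. Suppose that returning from any point to the origin takes at most $A$ times as long as reaching that point, and that reaching it takes at most $B$ times as long as returning. We determine the optimal deterministic ratio for all $A,B\ge1$. It is still $2$ if and only if $A(B-1)\le2$. For *zealous* algorithms it is exactly $3-\frac1{A+1}-\frac1{B+1}$. For the *nomadic* version the ratio is $1+\sqrt{A+1}$ provided that $AB\ge1+\sqrt{A+1}$, and the zealous ratio is always $A+2$.

We also treat spaces in which the asymmetry between every two points is at most $K$. There the homing ratio is $2$ for $K\le2$, exceeds $2$ for $K>3.303$, and is $\frac{3+\sqrt5}{2}-\Theta(1/K)$ for large $K$. The nomadic ratio is $\sqrt K+\frac12+o(1)$, and it is $K/2+O(1)$ for zealous algorithms.

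## 1 Introduction

The traveling salesman problem asks for a shortest tour through a given set of places. In its asymmetric form (ATSP) the two directions of a trip may take different times. In practice they often differ only by a moderate factor, so it is useful to know how the difficulty of the problem grows with this factor.

Off-line, the ATSP with triangle inequality admits a constant-factor approximation [12], and algorithms parametrized by the amount of asymmetry have been studied [6]. In the on-line problem, OL-ATSP, requests are released while the server is moving. An algorithm is judged by its *competitive ratio*, the worst ratio between its completion time and that of an optimal server that knows the requests in advance. The server must end at the origin in the *homing* version and may end anywhere in the *nomadic* version. All algorithms in this paper are deterministic.

In symmetric spaces the optimal homing ratio is $2$ [1,3]. Ausiello, Bonifaci and Laura [2] proved that in asymmetric spaces it is $1+\phi\simeq2.618$, where $\phi$ is the golden ratio. They also proved that it is $3$ for *zealous* algorithms, which never wait while there is work to do. Their lower bounds use unbounded asymmetry, and they expected the ratio to fall below $1+\phi$ when the maximum asymmetry $K$ is finite. For the nomadic version they placed the ratio between $\sqrt K$ and $1+\sqrt{K+1}$.

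We start from the other end of the scale, with a question that to our knowledge has not been asked: *how much asymmetry can an on-line salesman absorb at no cost at all?* One might guess none, since the ratio $2$ is already tight in symmetric spaces. In fact, every trip may take up to twice as long as its reverse without any increase in the ratio.

To explain this, we look only at trips to and from the origin, and we bound the two directions separately:
$$d(x,O)\le A\,d(O,x),\qquad d(O,x)\le B\,d(x,O).$$
The parameter $A$ limits how quickly a server that has left the origin becomes committed to its tour. The parameter $B$ limits how late the adversary can reveal a distant request without paying for it. To force a ratio above $2$ the adversary needs enough of the two combined, namely $A(B-1)>2$. We find the exact ratio on both sides of this threshold.

Table 1 collects the results. In it $\lambda=\frac1{A+1}$, $\mu=\frac1{B+1}$, and $\alpha^*$ is the positive root of
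$$\alpha(\alpha+\lambda)=(1-\mu)(\alpha+1).\tag{1}$$

| Problem | Exact ratio for $A,B$ | Asymmetry $K$: earlier bounds [2,3] | Asymmetry $K$: this paper |
|---|---|---|---|
| Homing | $1+\max\{1,\alpha^*\}$ | $[2,\ 1+\phi]$ | $2$ if $K\le2$; $1+\phi-\Theta(1/K)$ for large $K$ |
| Homing (zealous) | $3-\lambda-\mu$ | $[2,\ 3]$ | $[3-\frac3{K+1},\ 3-\frac2{K+1}]$ |
| Nomadic | $1+\sqrt{A+1}$, if $AB\ge1+\sqrt{A+1}$ | $[\sqrt K,\ 1+\sqrt{K+1}]$ | $\sqrt K+\frac12+O(1/\sqrt K)$ |
| Nomadic (zealous) | $A+2$ | $[\frac{K+1}2,\ K+2]$ | at most $\frac K2+3$ if $K\ge2$ |

**Table 1.** Optimal deterministic competitive ratios under bounded asymmetry.

Several ingredients come from earlier work. Our test for abandoning a tour is that of the algorithm LAZY of Baligács et al. [4,5], designed for open dial-a-ride in symmetric spaces. Bounding a tour by means of the first postponed request is a standard argument [1,2,3]. The two nomadic upper bounds in terms of $A$ are those of [2], which builds on Lipmann's algorithm [11], under a weaker hypothesis. Our lower bounds use the two-request scheme of [2] on new spaces. These spaces must offer every route that bounded asymmetry requires, without giving the server a safe way to reach a request.

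Our algorithms use optimal off-line solutions, and we make no claim about running time.

Section 2 fixes the model. Sections 3 and 4 treat the homing and nomadic versions in terms of $A$ and $B$. Section 5 deals with maximum asymmetry $K$, and Section 6 lists what remains open.

## 2 The model

We use the model of [2]. A *space* is a set $M$ with an origin $O$ and a distance $d$, not necessarily symmetric. The distance satisfies the triangle inequality, $d(x,y)=0$ only for $x=y$, and any two points are joined by a continuous shortest path. A server is a function $p$ with $p(0)=O$ and $d(p(s),p(t))\le t-s$ for $s\le t$. An input is a finite sequence of requests $(t,x)$, each to be served by a visit to $x$ at time $t$ or later.

The position $p(t)$ of an on-line server depends only on the requests released before $t$. Requests with the same release time are processed together, before any other decision due at that time.

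Let $Z^{\rm OL}$ and $Z^*$ be the on-line and the optimal off-line completion times. An algorithm is *$c$-competitive* if always $Z^{\rm OL}\le cZ^*$. The *optimal ratio* of a class of spaces is the infimum of the values $c$ such that every space in the class admits a $c$-competitive algorithm.

We write $Z(t)$ for the optimal off-line cost of the requests released up to time $t$, and
$$\operatorname{out}(x)=d(O,x),\qquad\operatorname{ret}(x)=d(x,O).$$
The function $Z$ is nondecreasing. Every request $(t,y)$ satisfies $Z(t)\ge t$, and in the homing version $Z(t)\ge t+\operatorname{ret}(y)$.

For real $A,B\ge1$, let $\mathcal M_{A,B}$ be the class of spaces in which
$$\operatorname{ret}(x)\le A\operatorname{out}(x)\quad\text{and}\quad\operatorname{out}(x)\le B\operatorname{ret}(x)\qquad\text{for all }x.$$
Let $\mathcal M_K$ be the class of spaces of *maximum asymmetry* at most $K$, that is, with $d(x,y)\le K\,d(y,x)$ for all $x,y$. Then $\mathcal M_K\subseteq\mathcal M_{K,K}$. All these classes contain the symmetric spaces. Their optimal homing ratio is therefore at least $2$, because no algorithm is $c$-competitive with $c<2$ on the boundary of a square [3].

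Following [7], an algorithm is *zealous* if, while there are unserved requests, it moves at full speed along a shortest path to one of them or to the origin. It may change its destination only at a release, at the origin, or at a request it has just served. As in [2], a zealous server stays at the origin until the first release.

Our lower bounds use networks of roads. A *road* is a directed segment with a length $\ell>0$ and a return length $\ell'\in(0,\infty]$. Traveling a fraction $\theta$ of it takes time $\theta\ell$ forwards and $\theta\ell'$ backwards, and the server may turn anywhere. The road is *one-way* if $\ell'=\infty$, and it is a *$K$-road* if $\ell'=K\ell$.

A *network* is a possibly infinite family of roads, each attached at its ends to $O$ or to points of other roads. A *route* consists of finitely many pieces of roads, and $d(x,y)$ is the least duration of a route from $x$ to $y$. In each network below this minimum is attained and is positive for $x\ne y$, so the network is a space. A network of $K$-roads belongs to $\mathcal M_K$, since reversing a route multiplies its duration by at most $K$.

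The following lemma lets us reason about routes in place of arbitrary motions.

**Lemma 1.** *Let $p$ be a server in a network. Suppose that every route from $p(s)$ to $p(s')$ of duration at most $s'-s$ contains a point $z$ with $\operatorname{ret}(z)\ge\rho$. Then for every $\eta>0$ there is $t\in[s,s']$ with $\operatorname{ret}(p(t))\ge\rho-\eta$.*

*Proof.* Cut $[s,s']$ into intervals of length at most $\eta$, and join the positions at consecutive cut points by shortest routes. One of these routes contains such a point $z$. If it ends at $p(t)$, then $\operatorname{ret}(z)\le\eta+\operatorname{ret}(p(t))$. □

## 3 Homing OL-ATSP

In this section we determine the optimal homing ratio of $\mathcal M_{A,B}$. Recall that $\lambda=\frac1{A+1}$ and $\mu=\frac1{B+1}$. Evaluating (1) at $\alpha=1$ shows that
$$\alpha^*\le1\iff\lambda+2\mu\ge1\iff A(B-1)\le2.$$

We first describe the space used for the lower bounds. Assume $AB>1$, that is, $\lambda+\mu<1$. The space consists of two identical *wings* that share only $O$. A wing has a one-way road $V$ of length $3\mu$ that ends at $O$. For $\ell\in(0,3]$, let $v_\ell$ be the point of $V$ at distance $\mu\ell$ before $O$. The wing also has two identical *fans*, each made of the following roads:

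- a one-way road $U$ of length $3\lambda$ that starts at $O$, on which $u_\ell$ denotes the point at distance $\lambda\ell$ from $O$;
- for every $\ell\in(0,3]$, a one-way road $C_\ell$ of length $(1-\lambda-\mu)\ell$ from $u_\ell$ to $v_\ell$.

We do not count $O$ or the points of $V$ as part of a fan.

The cycle $O\to u_\ell\to v_\ell\to O$ has length $\ell$. A route that avoids $O$ uses at most one road $C_\ell$, and when there is a choice the least possible $\ell$ is best. Every point $x\ne O$ lies on some $C_\ell$, endpoints included, and for that $\ell$
$$\operatorname{out}(x)+\operatorname{ret}(x)=\ell,\qquad\operatorname{out}(x)\ge\lambda\ell,\qquad\operatorname{ret}(x)\ge\mu\ell.$$
Hence the space belongs to $\mathcal M_{A,B}$. Note that a wing or a fan can be entered only through $O$.

**Theorem 1.** *The optimal ratio for homing* OL-ATSP *on $\mathcal M_{A,B}$ is at least $1+\max\{1,\alpha^*\}$.*

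*Proof.* By the symmetric bound we may assume $\alpha^*>1$, which implies $\lambda+\mu<1$. Suppose that an algorithm is $c$-competitive on the space above, with $c<1+\alpha^*$, and let $\eta>0$ be small.

At time $1-\mu$ the adversary releases a request at $v_1$, in a wing chosen so that the server is at $O$ or in the other wing. If nothing else is released then $Z^*=1$, so the server finishes by time $c$. Every route from its position to the request passes through a point $u_1$, and $\operatorname{ret}(u_1)=1-\lambda$. By Lemma 1 there is a time $t\ge1-\mu$, no later than the service of the request, with $\operatorname{ret}(p(t))\ge1-\lambda-\eta$. Since $t+\operatorname{ret}(p(t))\le c$, for small $\eta$ we have
$$1-\mu\le t\le\alpha^*+\lambda.$$

Put $\ell=\frac t{1-\mu}+\eta$. By (1), $1<\ell\le1+1/\alpha^*+\eta\le3$. For small $\eta$ we also have $\lambda\ell<t<(1-\mu)\ell$. In the wing of the first request, choose a fan that does not contain $p(t)$. At time $t$ the adversary releases a second request, at the interior point $y$ of the road $C_\ell$ of this fan that has $\operatorname{out}(y)=t$.

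The off-line server travels the cycle through $y$ starting at time $0$. It meets $y$ at time $t$ and $v_1$ afterwards, so $Z^*\le\ell$. The on-line server must pass through $O$ to reach $y$, so
$$Z^{\rm OL}\ge t+(1-\lambda-\eta)+\ell.$$
Thus $c-1\ge(1-\mu)\left(1+\frac{1-\lambda}{t}\right)-O(\eta)$. Using $t\le\alpha^*+\lambda$ and letting $\eta\to0$ gives
$$c-1\ge\frac{(1-\mu)(\alpha^*+1)}{\alpha^*+\lambda}=\alpha^*,$$
a contradiction. □

The matching algorithm starts each tour as late as its target ratio allows, and uses the return test of [4]. Let $T(t)$ be a shortest tour from the origin through the requests unserved at time $t$. Its length satisfies $|T(t)|\le Z(t)$.

**Algorithm** LATE START($\alpha$)

Between tours the server waits at the origin. As soon as there are unserved requests and $t+|T(t)|\ge(1+\alpha)Z(t)$, it starts following $T(t)$ at full speed. Suppose that a request is released at a time $t$ during a tour. If
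$$t+\operatorname{ret}(p(t))\le\alpha Z(t),\tag{2}$$
the server abandons the tour and goes to the origin by a shortest path, disregarding releases on the way. Otherwise the request is *deferred* and the tour continues.

The analysis treats the deferred requests one at a time, by means of the next lemma.

**Lemma 2.** *Suppose that some requests are unserved at time $F$, and that each such request $(t,y)$ satisfies*
$$F+\operatorname{out}(y)-t\le\alpha Z(t).\tag{3}$$
*Then $F+|T(F)|\le(1+\alpha)Z(F)$.*

*Proof.* Take an off-line solution of cost $Z(F)$, and let $(t,y)$ be the first of these requests that it serves. Going from $O$ to $y$ and then copying the solution shows that $|T(F)|\le\operatorname{out}(y)+Z(F)-t$. Now apply (3) and $Z(t)\le Z(F)$. □

**Theorem 2.** *For $\alpha=\max\{1,\alpha^*\}$,* LATE START($\alpha$) *is $(1+\alpha)$-competitive for homing* OL-ATSP *on $\mathcal M_{A,B}$.*

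*Proof.* We show by induction that
$$t+|T(t)|\le(1+\alpha)Z(t)\tag{4}$$
whenever the server is at the origin between tours and has unserved requests. It follows that a tour starting at time $S$ is due to end at exactly $(1+\alpha)Z(S)$. A return triggered by (2) ends by time $\alpha Z^*$. So (4) implies the theorem.

Inequality (4) holds at a release time, because then $t\le Z(t)$ and $\alpha\ge1$. It holds at the end of a return, by (2). It is preserved while the server waits, because the server leaves as soon as equality is reached. It remains to check (4) at the end of a completed tour.

Let that tour start at $S$ and end at $F$, and scale so that $Z(S)=1$. By induction $F=1+\alpha$, and $S=F-|T(S)|\ge\alpha$. Any request $(t,y)$ that is unserved at $F$ was deferred during this tour. By Lemma 2 it suffices to prove (3) for it.

Put $z=Z(t)\ge1$. Since the request was deferred, $\alpha z<t+\operatorname{ret}(p(t))$. We have two bounds on the return distance:
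$$\operatorname{ret}(p(t))\le F-t,\qquad\operatorname{ret}(p(t))\le A\operatorname{out}(p(t))\le A(t-\alpha).$$
The first gives $z<1+1/\alpha$. The second gives $t>\lambda\alpha z+(1-\lambda)\alpha$. We claim that
$$\lambda\alpha z+(1-\lambda)\alpha\ \ge\ \mu(1+\alpha)+(1-\mu-\mu\alpha)z\qquad\text{for }1\le z\le1+1/\alpha.$$
Both sides are affine in $z$, so it is enough to check the endpoints. At $z=1$ the claim reads $\alpha\ge1$. At $z=1+1/\alpha$ it reads $\alpha+\lambda\ge(1-\mu)(1+\alpha)/\alpha$, which holds because $\alpha\ge\alpha^*$.

Therefore $t\ge\mu(1+\alpha)+(1-\mu-\mu\alpha)z$. Multiplying by $B+1=1/\mu$ and rearranging gives
$$F+B(z-t)-t\le\alpha z.$$
Since $\operatorname{out}(y)\le B\operatorname{ret}(y)\le B(z-t)$, this proves (3). □

**Corollary 1.** *For all $A,B\ge1$, the optimal ratio for homing* OL-ATSP *on $\mathcal M_{A,B}$ is $1+\max\{1,\alpha^*\}$. It equals $2$ if and only if $A(B-1)\le2$.*

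The two directions play different roles. If $B=1$, every value of $A$ is free. If $A=1$, then $B$ is free up to $3$. If $A=B$, the threshold is $2$. When both parameters tend to infinity, (1) becomes $\alpha^2=\alpha+1$ and we recover the ratio $1+\phi$ of [2].

### 3.1 Zealous algorithms

The free region of Corollary 1 is due to waiting. For zealous algorithms the optimal ratio on $\mathcal M_{A,B}$ exceeds $2$ as soon as $A>1$ or $B>1$.

**Theorem 3.** *The optimal ratio of zealous algorithms for homing* OL-ATSP *on $\mathcal M_{A,B}$ is at least $3-\lambda-\mu$.*

*Proof.* For $A=B=1$ this is the symmetric bound. Otherwise we use the space of Theorem 1. At time $1-\lambda-\mu$ a request is released at $v_1$. The server leaves at once along a shortest path, so at time $t=1-\mu$ it is at the point $u_1$ of some fan. The adversary then releases $y$ in the other fan of the wing, as in Theorem 1, with $\ell=1+\eta$. This gives $Z^*\le1+\eta$ and $Z^{\rm OL}\ge(1-\mu)+(1-\lambda)+1+\eta$. Let $\eta\to0$. □

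**Algorithm** EARLY START

This is LATE START($\alpha$) with $\alpha=2-\lambda-\mu$ and without the waiting. Between tours, the server leaves as soon as there is an unserved request.

**Theorem 4.** EARLY START *is zealous and $(3-\lambda-\mu)$-competitive for homing* OL-ATSP *on $\mathcal M_{A,B}$.*

*Proof.* A shortest tour follows a shortest path from each newly served request to the next, so the algorithm is zealous. It suffices to prove (4) whenever a tour starts. As before, (4) holds at a release time and at the end of a return. By Lemma 2 we only need to prove (3) for a request $(t,y)$ deferred during a tour.

Let that tour have length $L$ and end at $F$. Let $u=L-(F-t)$ be the time already spent on it, and put $r=\operatorname{ret}(p(t))$ and $z=Z(t)\ge L$. We have $r\le Au$ and $r\le L-u$, so $r\le A\lambda L$. Hence
$$L-u+Br\le L+(B-1/A)r\le\bigl(1+(AB-1)\lambda\bigr)z=\bigl(1+(B+1)(\alpha-1)\bigr)z.$$
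Since the request was deferred, $z-t<r-(\alpha-1)z$. Therefore
$$F-t+\operatorname{out}(y)\le L-u+B(z-t)\le L-u+Br-B(\alpha-1)z\le\alpha z.\qquad\square$$

## 4 Nomadic OL-ATSP

In the nomadic version, the upper bound $1+\sqrt{K+1}$ of [2] needs only a bound on return distances. We show that, as a function of $A$, it is exactly optimal unless both $A$ and $B$ are small.

The space for the lower bounds has a road from $O$ to a point $x$, with length $1$ and return length $A$. For every $s\in[1,AB]$ it has a one-way road $E_s$ of length $1$ that ends at $x$. Every point $y\ne x$ of $E_s$ is joined to the origin by its own road from $O$ to $y$, with length $s$ and return length $A$.

A point at a fraction $\theta\in(0,1]$ of a road of length $s$ leaving $O$ has $\operatorname{out}=\theta s$ and $\operatorname{ret}=\theta A$. Every point other than $O$ is of this form, with $1\le s\le AB$, so the space belongs to $\mathcal M_{A,B}$. The only way out of $x$ leads to $O$. Hence $d(x,y)=A+s$ for every $y\neq x$ on $E_s$.

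**Theorem 5.** *If $AB\ge1+\sqrt{A+1}$, the optimal ratio for nomadic* OL-ATSP *on $\mathcal M_{A,B}$ is at least $1+\sqrt{A+1}$.*

*Proof.* Suppose that an algorithm is $c$-competitive with $c<1+\sqrt{A+1}$. At time $1$ a request is released at $x$. If nothing else is released, the algorithm serves it at some time $t\in[1,c]\subseteq[1,AB]$. At that time the adversary releases a request at the point $y$ of $E_t$ with $d(y,x)=\eta$.

Serving $y$ and then $x$ gives $Z^*\le t+\eta$, while $Z^{\rm OL}\ge2t+A$. Letting $\eta\to0$ gives $c\ge2+A/t\ge2+A/c$. This means $c\ge1+\sqrt{A+1}$, a contradiction. □

The hypothesis holds, for example, if $A\ge3$, if $B\ge1+\sqrt2$, or if $A=B\ge\phi$.

We give the upper bound through a variant of RETURN HOME [2,11] that we will refine in Section 5. Fix $c\ge2$, and let $q:[0,Z]\to M$ be an off-line solution of cost $Z$. To *replay* $q$ is to be at $q(\tau)$ at time $(c-1)Z+\tau$ for each $\tau$. A replay ends at time $cZ$.

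**Algorithm** REPLAY($c$)

At each release the server goes to the origin by a shortest path. It waits there and then replays an optimal solution for all the requests released so far. After the replay it stays where it is.

**Theorem 6.** *For $c=1+\sqrt{A+1}$,* REPLAY($c$) *is $c$-competitive for nomadic* OL-ATSP *on $\mathcal M_{A,B}$.*

*Proof.* We must show that the server reaches the origin in time, that is,
$$t+\operatorname{ret}(p(t))\le(c-1)Z(t)\tag{5}$$
at every release time $t$. If the server is at the origin, this follows from $t\le Z(t)$. If it is already on its way there, it follows from (5) at the previous release.

Otherwise $p(t)=q(\tau)$ for a solution $q$ of some cost $Z_0\ge\tau$, and $t\ge(c-1)Z_0+\tau\ge c\tau$. Then $\operatorname{ret}(p(t))\le A\tau\le At/c=(c-2)t$, which gives (5). □

### 4.1 Zealous algorithms

For zealous algorithms no restriction on the parameters is needed.

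**Theorem 7.** *For all $A,B\ge1$, the optimal ratio of zealous algorithms for nomadic* OL-ATSP *on $\mathcal M_{A,B}$ is $A+2$.*

*Proof.* In the space of Theorem 5, release a request at $x$ at time $0$. A zealous server is at $x$ at time $1$. At that time release a request at the point $y$ of $E_1$ with $d(y,x)=\eta$. Then $Z^*\le1+\eta$ and $Z^{\rm OL}\ge A+2$.

The upper bound is argued as in [2]. At each release the server goes to the origin and then takes a shortest route through the unserved requests. If the last release is at time $t$, then $\operatorname{ret}(p(t))\le At$. The cost is therefore at most $t+At+Z^*\le(A+2)Z^*$. □

## 5 Spaces of bounded maximum asymmetry

Since $\mathcal M_K\subseteq\mathcal M_{K,K}$, the upper bounds above apply to $\mathcal M_K$. The lower bounds do not, because they use one-way roads. In $\mathcal M_K$ every route can be retraced in at most $K$ times its duration. This calls for different lower bounds, and in the nomadic version it leads to better algorithms.

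### 5.1 The homing version

Let $K>2$, put $\kappa=\frac K{K+1}$, and let $\frac1{K+1}<h\le\frac{K-1}{K+1}$. The network $G_h$ has a point $x$ and the following $K$-roads:

- an *exit* from $x$ to $O$, of length $h$;
- a direct road from $O$ to $x$, of length $1-h$;
- for each $s\in[\kappa-h,3]$, a road of length $s$ from $O$ to a point $y_s$, followed by a road of length $(s+h)/K$ from $y_s$ to $x$.

The direct road and the paths $O\to y_s\to x$ are called *branches*. The cycle $O\to y_s\to x\to O$ has length $\ell_s=(s+h)/\kappa\ge1$. We use three properties of this network.

(a) We have $\operatorname{out}(x)=1-h$, $\operatorname{ret}(x)=h$, $\operatorname{out}(y_s)=s$ and $\operatorname{ret}(y_s)=\ell_s-s$. Backward travel gives no shortcut, because $Kh>1-h$, $K(1-h)\ge h$ and $Ks\ge\ell_s-s$. The last inequality is equivalent to $(K-1)s\ge h$, which follows from $s\ge\kappa-h\ge\frac1{K+1}$.

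(b) On every branch, the point at distance $1-\kappa$ from $O$ has return distance at least $\kappa$. Going back takes time $K(1-\kappa)=\kappa$, and going on through $x$ takes at least $1-(1-\kappa)$.

(c) If $w$ is not an interior point of the branch through $y_s$, then going from $w$ to $y_s$ and on to $O$ takes at least $\operatorname{ret}(w)+\ell_s$. Indeed, reaching $y_s$ through $O$ takes $\operatorname{ret}(w)+s$. Reaching it backwards from $x$ takes $d(w,x)+h+s$, which is no less.

These properties remain true when two copies of $G_h$ are joined at $O$.

**Theorem 8.** *Let $K>\frac{3+\sqrt{13}}2$, and let $\gamma$ be the positive root of*
$$(K+1)^2\gamma^2-K(K-1)\gamma-K^2=0.$$
*Then $\gamma>1$, and the optimal ratio for homing* OL-ATSP *on $\mathcal M_K$ is at least $1+\gamma$.*

*Proof.* At $1$ the polynomial has value $-(K^2-3K-1)<0$, so $\gamma>1$. Put $h=\gamma/K$. The equation can be rewritten as
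$$\gamma(\gamma+1-\kappa+h)=\kappa(\gamma+1).\tag{6}$$
In particular $\gamma<\phi$, so $\frac1{K+1}<h<\frac12<\frac{K-1}{K+1}$. Join two copies of $G_h$ at $O$, and suppose that an algorithm is $c$-competitive on this space with $c<1+\gamma$.

At time $1-h$ a request is released at $x$, in a copy chosen so that the server is at $O$ or in the other copy. If nothing else is released then $Z^*=1$, so the server reaches $x$ by time $c-h$. It thus has at most $c-1<Kh$ time to get there. This is too little to travel the exit backwards, so every route that is fast enough traverses a branch.

By (b) and Lemma 1 there is a time $t\ge1-h$, no later than the service of $x$, with $\operatorname{ret}(p(t))\ge\kappa-\eta$. Since $t+\operatorname{ret}(p(t))\le c$, for small $\eta$ we have $t\le\gamma+1-\kappa$.

Choose $s\in[t,t+\eta]$ so that $p(t)$ is not an interior point of the branch through $y_s$ in the copy of the first request. Release a request at $y_s$ at time $t$. Then $Z^*\le\ell_s$, and by (c), $Z^{\rm OL}\ge t+\kappa-\eta+\ell_s$. Hence
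$$c-1\ge\kappa\,\frac{t+\kappa}{t+h}-O(\eta).$$
The fraction decreases in $t$, because $h<\kappa$. Substituting $t=\gamma+1-\kappa$, using (6) and letting $\eta\to0$ gives $c-1\ge\gamma$, a contradiction. □

For $A=B=K$, equation (1) gives $\alpha^*=\frac{K-1+\sqrt{5K^2+2K+1}}{2K+2}$. Expanding the two roots in powers of $1/K$,
$$\alpha^*=\phi-\frac{2\phi+1}{\sqrt5\,K}+O(K^{-2}),\qquad\gamma=\phi-\frac{3\phi+2}{\sqrt5\,K}+O(K^{-2}).$$
Moreover (1) implies $\alpha^*<\phi$ for every finite $K$. Theorems 2 and 8 therefore give the following, which confirms the expectation stated in [2].

**Corollary 2.** *The optimal ratio for homing* OL-ATSP *on $\mathcal M_K$ equals $2$ for $1\le K\le2$, and exceeds $2$ for $K>\frac{3+\sqrt{13}}2\simeq3.303$. It is smaller than $1+\phi$ for every $K$, and the difference is $\Theta(1/K)$ as $K\to\infty$.*

### 5.2 The nomadic version

The bounds $\sqrt K$ and $1+\sqrt{K+1}$ of [2] differ by about $1$. We show that for large $K$ the optimal ratio lies halfway between them.

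**Theorem 9.** *For every $K\ge1$, the optimal ratio for nomadic* OL-ATSP *on $\mathcal M_K$ is at least $\frac K{K+1}\left(\frac12+\sqrt{K+\frac54}\right)$.*

*Proof.* Take a $K$-road of length $1$ from $O$ to $x$. For each $s\ge1$, add a $K$-road of length $s$ from $O$ to a point $y_s$, and a $K$-road of length $1+s/K$ from $y_s$ to $x$. Then $d(x,y_s)=K+s$, both through $O$ and backwards.

Release a request at $x$ at time $1$. A $c$-competitive algorithm serves it at some time $t\in[1,c]$. At that time release a request at $y_t$. Then $Z^{\rm OL}\ge2t+K$ and $Z^*\le t+1+t/K$. The quotient of these bounds is nonincreasing in $t$, so
$$c\ge\frac{2c+K}{c+1+c/K}.$$
This is $(K+1)c^2-Kc-K^2\ge0$, which gives the claim. □

The new algorithm rests on the following observation. When a release finds the server too far from the origin, the off-line server must serve the new request almost at the end of its route. The on-line server can then join that route by retracing a short piece of it.

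Let $K\ge4$, and put
$$c=\tfrac12+\sqrt{K+\tfrac94},\qquad D=1+\tfrac1c.$$
Then $c\ge3$ and $K=(c-2)(c+1)$.

**Algorithm** RETRACE

A release is *accepted* if (5) holds. In that case the server drops whatever it is doing and acts as in REPLAY($c$). Any other release is *deferred* and does not affect the current movement.

After completing the replay of a solution of cost $Z_0$, the server is at the location $x$ of a request. It stays there until time $t_1=(c+1+D)Z_0$, and longer if no request is unserved at that time.

If some request is unserved at $t_1$, let $q$ be an optimal solution for all the requests released so far. Let $\tau_x$ be a time at which $q$ visits $x$, and let $\tau_y$ be the first time at which $q$ serves a request not yet served on-line. Put $\tau=\min\{\tau_x,\tau_y\}$. The server follows $q$ backwards from $q(\tau_x)$ to $q(\tau)$, slowed down by the factor $K$. It waits there and then replays $q$ from $\tau$ onwards.

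**Theorem 10.** *For $K\ge4$,* RETRACE *is $\left(\frac12+\sqrt{K+\frac94}\right)$-competitive for nomadic* OL-ATSP *on $\mathcal M_K$.*

*Proof.* The backward motion is feasible, because $d(q(\sigma'),q(\sigma))\le K(\sigma'-\sigma)$ for $\sigma\le\sigma'$. We prove two statements by induction:

1. the server is on time for every replay that it plans;
2. every release between the planning of a replay and its start is accepted.

Given these, a completed replay leaves unserved only requests deferred after its start. Every replay ends by time $cZ^*$, so the theorem follows.

For a replay planned at an accepted release, both statements hold as in Theorem 6. So consider a replay planned at a time $t_1$, and scale so that the preceding replay has $Z_0=1$. From the start of that preceding replay until $t_1$ we have
$$\operatorname{ret}(p(t))\le K\min\{1,\ t-c+1\}.$$
All releases in this period were deferred, so each of their times $t$ satisfies
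$$(c-1)t\le(c-1)Z(t)<t+K\min\{1,\ t-c+1\}.$$
With $K=(c-2)(c+1)$, this gives $c-\frac1c<t<c+1$, and then $Z(t)<c+1$. Hence the cost $Z$ of $q$ satisfies
$$c-\tfrac1c<\tau_y\le Z<c+1.\tag{7}$$

The first statement requires $t_1+K(\tau_x-\tau)\le(c-1)Z+\tau$, where $t_1=c+2+\frac1c$. If $\tau=\tau_x$, it follows from
$$(c-1)\left(c-\tfrac1c\right)-t_1=(c-3)(c+1)\ge0.$$
If $\tau=\tau_y$, then since $\tau_x\le Z$ it suffices to show $t_1+(K+1-c)Z\le(K+1)\tau_y$. Here $K+1-c>0$, so this follows from (7) and the identity
$$t_1+(K+1-c)(c+1)=(K+1)\left(c-\tfrac1c\right).$$

For the second statement, (7) gives $\tau_x-\tau\le D$. So while the server retraces $q$ and waits, $d(p(t),x)\le D$, and therefore $\operatorname{ret}(p(t))\le K+D$. At any release time $t\ge t_1$ in this period,
$$\operatorname{ret}(p(t))\le K+D\le(c-2)(c+1+D)\le(c-2)t.$$
Thus (5) holds and the release is accepted. □

**Corollary 3.** *As $K\to\infty$, the optimal ratio for nomadic* OL-ATSP *on $\mathcal M_K$ is $\sqrt K+\frac12+O(1/\sqrt K)$.*

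### 5.3 Zealous algorithms

In the homing version, Theorem 4 gives the upper bound $3-\frac2{K+1}$ on $\mathcal M_K$. Its distance from $3$ has the right order.

**Theorem 11.** *For $K>2$, the optimal ratio of zealous algorithms for homing* OL-ATSP *on $\mathcal M_K$ is at least $3-\frac3{K+1}$.*

*Proof.* In $G_h$, release a request at $x$ at time $2\kappa-1-h\ge0$. Since $Kh>1-h$, every shortest path from $O$ to $x$ is a branch. By (b), at time $t=\kappa-h$ the server has return distance at least $\kappa$. Release $y_s$ as in Theorem 8, with $s\in[t,t+\eta]$.

Then $Z^*\le\ell_s$, and by (c), $Z^{\rm OL}\ge2\kappa-h+\ell_s$. As $\eta\to0$ we have $\ell_s\to1$. Letting $h\to\frac1{K+1}$ gives the claim. □

In the nomadic version, the bounds $\frac{K+1}2$ and $K+2$ of [2] differ by a factor of about $2$. We show that the lower bound is correct up to an additive constant. Call a release at time $t$ *early* if $t\le Z(t)/2$, and *late* otherwise.

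**Algorithm** HALFTIME

The algorithm keeps an optimal solution for the requests released so far, and recomputes it only at releases. The server moves in *legs*, each along a shortest path at full speed. At an early release it abandons its current leg and starts a leg to the origin. When it has no leg in progress, it starts one to the unserved request that comes first in the current solution. If there is no such request, it stays where it is.

**Theorem 12.** *For $K\ge2$,* HALFTIME *is zealous and $\left(\frac K2+3\right)$-competitive for nomadic* OL-ATSP *on $\mathcal M_K$.*

*Proof.* The algorithm is zealous by construction. Suppose that one of its solutions serves requests $x$ and $y$ at times $\tau_x$ and $\tau_y$. Then
$$d(x,y)\le Z^*\ \text{ if }\tau_x\le\tau_y,\qquad d(x,y)\le K(\tau_x-\tau_y)\ \text{ otherwise.}\tag{8}$$
If $y$ is released late, at time $t$, then in the solution computed at that time
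$$\tau_x-\tau_y\le Z(t)-t<Z^*/2\qquad\text{for every }x.\tag{9}$$

*Every leg to a request $y$ has length at most $KZ^*/2$.* If the leg starts at $O$, its length is at most $Z^*\le KZ^*/2$. Otherwise it starts at the target $x$ of the preceding leg, and no early release has occurred since $x$ was chosen. If $y$ was known when $x$ was chosen, then it came after $x$ in the solution of that time, so $d(x,y)\le Z^*$. If not, $y$ was released late, and (8) and (9) apply.

*Two consecutive legs $w\to x\to y$, where $x$ and $y$ are requests, have total length at most $(K/2+1)Z^*$.* By the previous paragraph we may assume that both legs are longer than $Z^*$. Then $w$ is a request, and $y$ was released late, after $x$ was chosen. By (8), the solution computed at the release of $y$ has $\tau_w>\tau_x>\tau_y$. So the total length is at most $K(\tau_w-\tau_y)$, which is less than $KZ^*/2$ by (9).

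The last release occurs by time $Z^*$. Consider the leg in progress once the algorithm has reacted to it; if there is none, the server has finished.

Suppose that this leg goes to the origin and began at an early release at time $s$. It ends by time $s+Ks\le(K+1)Z^*/2$. The server then visits the remaining requests in their off-line order, which takes at most $Z^*$.

Otherwise, this leg and the next one, if any, end by time $Z^*+(K/2+1)Z^*$. The target of the second leg is the first unserved request of the final solution. The remaining legs follow the order of that solution and take at most $Z^*$. In both cases the cost is at most $(K/2+3)Z^*$. □

## 6 Conclusions

A homing salesman who is allowed to wait loses nothing to moderate asymmetry. In terms of the distances to and from the origin, the free region is exactly $A(B-1)\le2$. Beyond it the optimal ratio is given by the quadratic equation (1), whose limit is the equation of the golden ratio. On the classes $\mathcal M_{A,B}$, zealous algorithms have no free region.

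Asymmetry away from the origin matters as well. For large $K$, the nomadic ratio is about $\sqrt K+1$ on $\mathcal M_{K,K}$ and about $\sqrt K+\frac12$ on $\mathcal M_K$. For zealous algorithms the two classes differ by a factor that tends to $2$.

Two gaps remain. First, we have not determined the exact homing ratio on $\mathcal M_K$ for $K>2$. In particular, the threshold up to which that ratio equals $2$ is only known to lie between $2$ and $\frac{3+\sqrt{13}}2$. Second, the nomadic ratio on $\mathcal M_{A,B}$ is open when $AB<1+\sqrt{A+1}$. This range includes $A=B=1$, and even for symmetric spaces the lower bound of about $2.04$ in [8] and the upper bound $1+\sqrt2$ in [9,11] do not meet; see [10] for a recent account.
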